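# M²-Spectral Estimation Without Strict Feasibility: Rational Solutions for All Data That Admit a Spectral Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Ferrante, Karlsson, and Zorzi showed that covariance extension with the τ-divergence, τ = 1 − 1/ν, gives a rational spectrum for an $m$-variate random field on $\mathbb Z^d$ when $\nu\ge md/2+1$. Their theorem needs strictly feasible covariances and a coercive prior. We remove both hypotheses. For every bounded rational prior that is nonsingular almost everywhere, one explicit ν gives a unique rational solution for all covariances that have any spectral density, of any rank. Boundedness of the prior is necessary. We also find the order of the required ν. For $d\ge2$, lags up to $n$, rank defect $\kappa\ge1$, and any coercive prior with nonvanishing denominator, the worst-case threshold is $\Theta_d((\kappa n)^d)$. For gradient and divergence-free fields, the exact conditions are $\nu\ge d$ and $\nu\ge d/2+1$, respectively.

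## 1. Introduction

We study the estimation of a multidimensional and multivariate (M²) spectrum from finitely many covariances. Among the spectral densities that reproduce the covariances, one selects the nearest to a prior. The question is whether a nearest density exists and is rational.

For time series, this convex approach goes back to Byrnes, Gusev, and Lindquist [2], and Zorzi [16] introduced the τ-divergence for its multivariate version. In several dimensions the optimum can have a singular part [9, 11]. Zhu, Ferrante, Karlsson, and Zorzi [13] excluded this for $\nu\ge md/2+1$. For scalar fields, in a problem that also includes cepstral data, Zhu and Zorzi obtained the conditions $\nu\ge d/2+1$ [14] and then $\nu\ge d/2$ [15].

The results in [13–15] concern data in the interior of the moment cone. For $m=1$ this loses nothing, because nonzero boundary data have no density. For $m\ge2$ it excludes every field whose components obey a linear difference relation that the given lags can detect. Gradient fields, incompressible flows, and moving averages with fewer inputs than outputs are examples once enough lags are given. Low-rank time series have their own theory [3, 5], and boundary data for entropy problems with scalar densities are treated in [6]. We know of no rationality theorem for the M² estimator on the boundary.

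The purpose of this paper is to prove one for all data that admit a density. Let $n$ bound the $\ell^1$ norms of the lags, and let $m-\kappa$ be the largest rank of a matching density. Theorem 6.1 gives a unique rational solution under the following conditions. A prior is called *regular* if it is coercive and its denominator has no zero on the torus.

| Data | Prior Ψ | Sufficient condition |
|---|---|---|
| $\kappa=0$ | regular | $\nu\ge d/2$ |
| any κ | regular | $\nu\ge 2d(4\kappa n+4)^d$ |
| any κ | bounded, $\deg\Psi^{-1}\le g$ | $\nu\ge d(8m(n+g))^d$ |
| any κ | a scalar polynomial adapted to the data | $\nu\ge d/2$ |

The first row contains the theorem of [13] and is the matricial analogue of the condition in [15]. Our main contribution is the other three rows, together with Theorem 7.1, which shows that the orders $(\kappa n)^d$ and $g^d$ cannot be lowered when $d\ge2$.

Several tools come from earlier work:

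- Facial reduction is due to Borwein and Wolkowicz [1]; see also [6].
- Testing the dual function in an inward direction comes from [2, 15].
- Lemma A.1 adapts a deformation method used by Jeronimo and Perrucci [8].
- Lemma A.2 adapts the usual extremal example for Łojasiewicz inequalities; see [10].
- Lemma 7.2 uses a mechanism known from degenerate entropy closures [7].

Sections 2 and 3 set up the problem. Section 4 identifies the range that the data force on the spectrum and derives the Lagrangian. Section 5 solves the dual problem. Section 6 proves the main theorem, Section 7 treats its sharpness, and Section 8 concludes. Two volume estimates are proved in the Appendix.

## 2. Background

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry the normalized Lebesgue measure μ, and put $z_j=e^{i\theta_j}$. A *polynomial* is a Laurent polynomial in $z$. Its *degree* is the largest $\ell^1$ norm $|\mathbf k|$ of its exponents. Complex conjugation on the torus acts on the polynomials and on their fraction field $K$.

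A Hermitian rational matrix has degree at most $g$ if it equals $P/a$, where the Hermitian polynomial matrix $P$ and the real-valued polynomial $a$ have degree at most $g$. The letters $c,C$ denote positive constants that may change from line to line.

Let $\Lambda=-\Lambda\subset\mathbb Z^d$ be finite and contain $\mathbf 0$. Let $n\ge1$ be an integer with $|\mathbf k|\le n$ on Λ. Denote by $V$ the real space of families $Q=\{Q_{\mathbf k}\}_{\mathbf k\in\Lambda}$ of $m\times m$ matrices with $Q_{-\mathbf k}=Q_{\mathbf k}^*$. We identify $Q$ with $\sum Q_{\mathbf k}e^{-i\langle\mathbf k,\theta\rangle}$ and put $\langle Q,\Sigma\rangle=\sum\operatorname{tr}(Q_{\mathbf k}\Sigma_{\mathbf k}^*)$.

A *density* is an integrable, positive semidefinite $m\times m$ matrix function Φ. Its covariances are
$$\Gamma\Phi=\Big\{\int e^{i\langle\mathbf k,\theta\rangle}\Phi\,d\mu\Big\}_{\mathbf k\in\Lambda},\qquad\text{so that}\qquad\langle Q,\Gamma\Phi\rangle=\int\operatorname{tr}(Q\Phi)\,d\mu .$$
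We say that Φ *matches* $\Sigma\in V$ if $\Gamma\Phi=\Sigma$.

The data Σ are *strictly feasible* if $\langle Q,\Sigma\rangle>0$ for every nonzero $Q\in V$ that is positive semidefinite on $\mathbb T^d$. The feasibility assumption of [13] serves to give this property; see the proof of Lemma 5.6 there.

## 3. Problem formulation

A *prior* is a rational density Ψ with $\det\Psi\not\equiv0$. It is *regular* if $\Psi=P/a$ with $P>0$ and $a>0$ everywhere on $\mathbb T^d$.

Throughout, $\nu\ge2$ is an integer. The τ-divergence with $\tau=1-1/\nu$ is
$$D(\Phi)=\int\operatorname{tr}\varphi(\Psi^{-1/2}\Phi\Psi^{-1/2})\,d\mu,\qquad \varphi(x)=\frac{\nu^2}{1-\nu}x^{1-1/\nu}+\nu x+\frac{\nu}{\nu-1}.$$
On $[0,\infty)$ the function φ is strictly convex and satisfies $0\le\varphi(x)\le\nu x+2$. Hence $D$ makes sense for densities of any rank. We shall use that $X\mapsto\operatorname{tr}f(X)$ inherits monotonicity and strict convexity from a continuous function $f$ [4, Theorem 2.10].

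Our problem is
$$\text{minimize } D(\Phi)\text{ over the densities with }\Gamma\Phi=\Sigma. \tag{3.1}$$

**Assumption 3.1.** The data Σ are nonzero and are matched by some density.

**Assumption 3.2.** The prior Ψ is bounded.

Apart from the trivial case $\Sigma=0$, the first assumption is plainly necessary. The second is necessary for solvability with all data, by Theorem 7.1(iii).

In [13] the minimum is taken over measures $\Phi\,d\mu+dM_{\rm s}$, where the singular part costs $\nu\int\operatorname{tr}(\Psi^{-1}dM_{\rm s})$. Corollary 6.2 recovers that version under the hypotheses of [13]. Remark 7.5 explains why boundary data call for (3.1).

## 4. Duality analysis

### 4.1. The carrier of the data

Let $E\subset K^m$ be a subspace of dimension $r\ge1$, with an $m\times r$ basis matrix $B$. Let $\Omega\subset\mathbb T^d$ be an open set of full measure on which $B$ and Ψ have full rank and all denominators in use are nonzero. On Ω, write $E(\theta)$ for the range of $B(\theta)$ and $\Pi(\theta)$ for the orthogonal projector onto it.

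A density is *$E$-valued* if its range lies in $E(\theta)$ almost everywhere. The covariances of such densities form a convex cone $\mathfrak C_E$.

By testing on densities supported near a point, we see that $\langle Q,\cdot\rangle$ is nonnegative on $\mathfrak C_E$ exactly when $B^*QB\ge0$ on Ω. It vanishes on $\mathfrak C_E$ exactly when $B^*QB\equiv0$. For Σ in the span of $\mathfrak C_E$, the separation theorem therefore describes the relative interior:
$$\Sigma\in\operatorname{ri}\mathfrak C_E\iff\langle Q,\Sigma\rangle>0\text{ whenever }B^*QB\ge0\text{ and }B^*QB\not\equiv0. \tag{4.1}$$
In particular, a density whose range equals $E(\theta)$ almost everywhere has its covariances in $\operatorname{ri}\mathfrak C_E$.

Call $B$ *normalized* if its maximal minors $w_I$ are polynomials with no common prime factor. Any basis can be normalized by rescaling one column. The minors of two normalized bases differ by a constant times a monomial. Thus the *height*
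$$\operatorname{ht}(E)=\max_{I,J}\deg(\overline{w_I}\,w_J)$$
depends only on $E$. For any $m\times m$ matrix $X$, the Cauchy–Binet formula reads
$$\det(B^*XB)=\sum_{I,J}\overline{w_I}\,w_J\det X_{I,J}. \tag{4.2}$$

**Proposition 4.1.** *Under Assumption 3.1 there is a unique subspace $E\subset K^m$ such that every matching density is $E$-valued and $\Sigma\in\operatorname{ri}\mathfrak C_E$. Some matching density has range $E(\theta)$ almost everywhere. With $\kappa=m-\dim E$, we have $\operatorname{ht}(E)\le\kappa n$.*

We call $E$ the *carrier* and κ the *defect* of Σ. By (4.1), strictly feasible data are exactly those of defect zero.

*Proof.* Start from $E=K^m$, which has height zero. Suppose that all matching densities are $E$-valued but $\Sigma\notin\operatorname{ri}\mathfrak C_E$. By (4.1) there is $Q\in V$ with $\langle Q,\Sigma\rangle=0$ such that $G=B^*QB\ge0$ has rank $s\ge1$ over $K$.

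Put $F=B\ker_K G$. A matching density $BXB^*$ has $\operatorname{tr}(GX)=0$ almost everywhere. Hence $GX=0$, and the density is $F$-valued. Since $\Sigma\ne0$, we have $F\ne0$. We claim that
$$\operatorname{ht}(F)\le\operatorname{ht}(E)+sn. \tag{4.3}$$

Take a normalized basis $U$ of $F$, with minors $u_I$, and complete it to a normalized basis $B=[U\ Y]$ of $E$. Then $B^*QB=\operatorname{diag}(0,Y^*QY)$, and $\Delta=\det(Y^*QY)$ is a nonzero real-valued rational function.

For a constant matrix $Z$, the coefficient of $t^{r-s}$ in $\det(B^*(Q+tZ)B)$ is $\Delta\det(U^*ZU)$. By (4.2), this coefficient is a polynomial of degree at most $\operatorname{ht}(E)+sn$. Choose $Z$ so that $U^*ZU=U_I^*U_J$, where $U_I$ consists of the rows indexed by $I$. We find that every $\Delta\,\overline{u_I}u_J$ is a polynomial of at most that degree.

No prime divides all the products $\overline{u_I}u_J$, so Δ is a polynomial. As it is real-valued, its Newton polytope is symmetric and contains the origin. Newton polytopes add under multiplication. Hence $\deg(\overline{u_I}u_J)\le\deg(\Delta\,\overline{u_I}u_J)$, which proves (4.3).

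Replace $E$ by $F$ and repeat. The dimension drops by $s$ at each step. The process therefore ends with $\Sigma\in\operatorname{ri}\mathfrak C_E$ and $\operatorname{ht}(E)\le\kappa n$.

For small $\varepsilon>0$, some $E$-valued density Φ matches $\Sigma-\varepsilon\Gamma\Pi$. Then $\Phi+\varepsilon\Pi$ matches Σ and has range $E(\theta)$. This also proves uniqueness. ∎

The prior enters the solution through the rational matrix
$$S=B(B^*\Psi^{-1}B)^{-1}B^*,$$
which does not depend on the basis. Since $\Psi^{-1/2}S\Psi^{-1/2}$ is an orthogonal projector, $0\le S\le\Psi$. If $\kappa=0$, then $S=\Psi$.

**Lemma 4.2.** *Let $B$ be a normalized basis of the carrier, and put $q_E=\det(B^*B)$. Then $q_E$ and $q_E\Pi$ are polynomial, of degree at most $\kappa n$. If $\deg\Psi^{-1}\le g$, then $\deg S\le\kappa n+rg$.*

*Proof.* Write $\Psi^{-1}=P/a$. Then $S=aH/\det(B^*PB)$, where $H=B\operatorname{adj}(B^*PB)B^*$. For constant $Z$,
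$$\operatorname{tr}(ZH)=\frac{d}{dt}\det(B^*(P+tZ)B)\Big|_{t=0}.$$
By (4.2), $H$ and $\det(B^*PB)$ are polynomial, of degrees at most $\kappa n+(r-1)g$ and $\kappa n+rg$. The choice $P=I$, $a=1$ gives the first assertion. ∎

### 4.2. The Lagrangian

For a subspace $E$, put $W=B(B^*\Psi^{-1}B)^{-1/2}$ on Ω. Then $WW^*=S$ and $W^*\Psi^{-1}W=I_r$. For $Q\in V$ define
$$T_Q=\Psi^{-1}+Q,\qquad R_Q=W^*T_QW=I_r+W^*QW,\qquad\lambda_Q=\lambda_{\min}(R_Q).$$
Our multiplier is that of [13] divided by ν. Where $R_Q>0$, set
$$\Phi_Q=WR_Q^{-\nu}W^*=S(I+QS)^{-\nu}. \tag{4.4}$$
The last expression shows that $\Phi_Q$ is rational.

**Lemma 4.3.** *Suppose that $R_Q>0$ almost everywhere and that $R_Q^{-\nu}$ and $\Phi_Q$ are integrable. Then $D(\Phi_Q)<\infty$, and every $E$-valued density $\Phi\ne\Phi_Q$ satisfies*
$$D(\Phi)+\nu\langle Q,\Gamma\Phi\rangle>D(\Phi_Q)+\nu\langle Q,\Gamma\Phi_Q\rangle .$$

*Proof.* Write $\Phi=WXW^*$ with $X\ge0$. Since $\Psi^{-1/2}W$ is an isometry, the left side equals
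$$(m-r)\varphi(0)+\int\operatorname{tr}\big[\varphi(X)+\nu(R_Q-I)X\big]d\mu .$$
The integrand is strictly convex in $X\ge0$. Its gradient at $X>0$ is $\nu(R_Q-X^{-1/\nu})$, so its only minimizer is $X=R_Q^{-\nu}$. Finiteness follows from $\varphi(x)\le\nu x+2$. ∎

## 5. Solution to the dual problem

In Sections 5 and 6, Assumptions 3.1 and 3.2 hold and $E$ is the carrier. In particular, $W$ is bounded. The dual problem is to minimize
$$J(Q)=\langle Q,\Sigma\rangle+\frac1{\nu-1}\int\operatorname{tr}R_Q^{1-\nu}\,d\mu$$
over the closed convex set $\mathscr L=\{Q\in V:R_Q\ge0\text{ on }\Omega\}$. The integrand is $+\infty$ where $R_Q$ is singular.

**Proposition 5.1.** *The function $J$ attains its minimum on $\mathscr L$. Every minimizer $Q$ satisfies*
$$\mu\{\lambda_Q\le\varepsilon\}=o(\varepsilon^\nu)\quad\text{as }\varepsilon\downarrow0. \tag{5.1}$$
*If in addition $\inf_\Omega\lambda_Q>0$, then $\Phi_Q$ is the unique solution of (3.1), and $cS\le\Phi_Q\le CS$.*

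*Proof.* *Existence.* Neither $R_Q$ nor $J(Q)$ changes when an element of $\mathfrak C_E^\perp$ is added to $Q$. We may thus search in the span of $\mathfrak C_E$. There $J$ is finite at $0$, and it is lower semicontinuous by Fatou's lemma.

Suppose a sublevel set contained a sequence with $\|Q_l\|\to\infty$. A limit point $Q'$ of $Q_l/\|Q_l\|$ would satisfy $B^*Q'B\ge0$ and $\langle Q',\Sigma\rangle\le0$. As $Q'$ is a nonzero element of the span, $B^*Q'B\not\equiv0$. This contradicts (4.1). So the sublevel sets are compact, and a minimizer exists.

*The estimate.* At a minimizer, $R_Q>0$ almost everywhere. For $t>0$ we have $Q+tI\in\mathscr L$, and $J(Q+tI)\ge J(Q)$ reads
$$\int\frac{\operatorname{tr}R_Q^{1-\nu}-\operatorname{tr}(R_Q+tW^*W)^{1-\nu}}{(\nu-1)t}\,d\mu\le\operatorname{tr}\Sigma_{\mathbf 0}.$$
The integrand is nonnegative and tends to $\operatorname{tr}\Phi_Q$ as $t\downarrow0$. By Fatou's lemma, $\Phi_Q$ is integrable.

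Where $\lambda_Q\le1/2$, a corresponding unit eigenvector $u$ satisfies
$$\tfrac12\le|u^*W^*QWu|\le\|Q\|_\infty|Wu|^2 .$$
At such points $\operatorname{tr}\Phi_Q\ge\lambda_Q^{-\nu}|Wu|^2\ge c\lambda_Q^{-\nu}$. Thus $\lambda_Q^{-\nu}$ is integrable, which implies (5.1).

*Optimality.* If $\inf\lambda_Q>0$, then $Q$ is interior to $\mathscr L$, since $W$ is bounded. We may differentiate under the integral, and we get $0=\nabla J(Q)=\Sigma-\Gamma\Phi_Q$. Every matching density is $E$-valued, so Lemma 4.3 gives optimality and uniqueness. The bounds follow from $cI\le R_Q\le CI$. ∎

## 6. Integrability conditions and the rational solution

**Theorem 6.1.** *Let Assumptions 3.1 and 3.2 hold, and let κ be the defect of Σ. Suppose that one of the following conditions is met:*

*(a) $S$ extends to a $C^2$ function on $\mathbb T^d$, and $\nu\ge d/2$;*

*(b) Ψ is regular, and $\nu\ge2d(4\kappa n+4)^d$;*

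*(c) $\deg\Psi^{-1}\le g$, and $\nu\ge d\,(8m(n+g))^d$.*

*Then (3.1) has a unique solution. It is the bounded rational density $S(I+QS)^{-\nu}$ for some $Q\in V$, and it has rank $m-\kappa$ almost everywhere.*

*Proof.* Let $Q$ minimize $J$, and drop the subscript $Q$. By Proposition 5.1, it is enough to rule out $\inf\lambda=0$. Assuming $\inf\lambda=0$, we shall prove
$$\mu\{\lambda\le\varepsilon\}\ge c\,\varepsilon^{\nu}\quad\text{for small }\varepsilon, \tag{6.1}$$
which contradicts (5.1).

Choose $\theta^{(l)}\in\Omega$ with $\theta^{(l)}\to\theta^\circ$ and $\lambda(\theta^{(l)})\to0$. Let $u_l$ be corresponding unit eigenvectors, and put $y_l=W(\theta^{(l)})u_l$. After passing to a subsequence, $y_l\to y$.

*Cases (a) and (c).* Put $x=-Q(\theta^\circ)y$. At $\theta^{(l)}$ we have $-W^*Qy_l=(1-\lambda)u_l$. Since $W$ is bounded, it follows that $W(\theta^{(l)})^*x-u_l\to0$. Define
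$$\alpha=x^*(S+SQS)x=(W^*x)^*R\,(W^*x),\qquad\beta=x^*Sx=|W^*x|^2 .$$
Then
$$0\le\lambda\beta\le\alpha\ \text{ on }\Omega,\qquad\alpha(\theta^{(l)})\to0,\qquad\beta(\theta^{(l)})\to1. \tag{6.2}$$

In case (a), α is a nonnegative $C^2$ function that vanishes at $\theta^\circ$, and $\beta(\theta^\circ)=1$. Hence $\lambda\le C|\theta-\theta^\circ|^2$ near $\theta^\circ$. This gives $\mu\{\lambda\le\varepsilon\}\ge c\varepsilon^{d/2}$, and so (6.1).

In case (c), write $S=H/a$ with degrees at most $\kappa n+rg$, by Lemma 4.2. The functions
$$p=a^2\alpha=x^*(aH+HQH)x,\qquad q=a^2\beta=a\,x^*Hx$$
are polynomials of degree at most $2(\kappa n+rg)+n\le2m(n+g)$. By (6.2), the set $\{p<\varepsilon q\}$ is nonempty for every $\varepsilon>0$, and $\lambda<\varepsilon$ almost everywhere on it. Lemma A.1 gives (6.1).

*Case (b).* Here $\Psi^{-1}$ and $T$ are smooth, and
$$\lambda(\theta)=\min_{0\ne v\in E(\theta)}\frac{v^*Tv}{v^*\Psi^{-1}v},\qquad y^*\Psi^{-1}(\theta^\circ)y=1,\qquad y^*T(\theta^\circ)y=0 .$$
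Put
$$\sigma(\theta)=\sum_{j=1}^d(1-\cos\theta_j),\qquad\rho(\theta)=\sigma(\theta-\theta^\circ)+y^*(I-\Pi(\theta))y .$$
The last term equals $|y-\Pi y|^2$. Since $y_l\in E(\theta^{(l)})$, we have $\rho(\theta^{(l)})\to0$.

The pair $(\theta,\Pi y)$ lies within $C\sqrt\rho$ of $(\theta^\circ,y)$. Wherever ρ is small, the test vector $v=\Pi y$ therefore gives
$$\lambda\le2(\Pi y)^*T\,\Pi y\le C\sqrt\rho . \tag{6.3}$$
By Lemma 4.2, $q_E\rho$ and $q_E$ are polynomials of degree at most $\kappa n+1$. Lemma A.1 yields
$$\mu\{\lambda\le\varepsilon\}\ge\mu\{\rho<\varepsilon^2/C^2\}\ge c\,\varepsilon^{2d(4\kappa n+4)^d},$$
and (6.1) follows. ∎

**Corollary 6.2.** *Let $\nu\ge\max\{2,d/2\}$.*

*(i) For strictly feasible data and a regular prior, the solution is rational, bounded, and coercive. It is also the unique optimum among measures.*

*(ii) For any data satisfying Assumption 3.1, the prior $\Psi=q_EI$ gives a rational solution of degree at most $\nu m(\kappa+1)n$ whose denominator has no zero on $\mathbb T^d$.*

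*Proof.* In (i), $S=\Psi$, so case (a) applies, and its proof gives $T_Q\ge cI$. A singular part adds $\nu\int\operatorname{tr}(T_Q\,dM_{\rm s})$ to the left side in Lemma 4.3. This term is positive unless $M_{\rm s}=0$.

In (ii), $S=q_E\Pi$ is a polynomial of degree at most $\kappa n$, so case (a) applies again. The polynomial $\det(I+QS)=\det R_Q$ is bounded away from zero on Ω, hence on $\mathbb T^d$. Cramer's rule in (4.4) gives the degree. ∎

## 7. Concerning the sharpness of the conditions

**Theorem 7.1.** *In each of the following situations, there are data satisfying Assumption 3.1 for which the infimum in (3.1) is finite and is not attained.*

*(i) Let $d,n\ge2$, $\Lambda=\{|\mathbf k|\le n\}$, and $1\le\kappa<m$. The prior is any regular prior, and*
$$\nu\le\frac{d-1}2\Big\lfloor\frac{\kappa n}{6d+6}\Big\rfloor^d .$$
*The data have defect κ.*

*(ii) Let $d\ge2$, $g\ge5$, and $\nu\le\frac{d-1}2\lfloor(g-1)/4\rfloor^d$. The prior is a suitable bounded and coercive one with $\deg\Psi^{-1}\le g$.*

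*(iii) The prior is any unbounded prior, and ν is arbitrary.*

*In (ii) and (iii), $m$ and Λ are arbitrary and the data are strictly feasible.*

Part (i) and Theorem 6.1(b) show that the least ν from which on all data of defect κ have a solution is $\Theta_d((\kappa n)^d)$. The constants depend on neither $m$ nor the regular prior.

Part (ii) shows that the assumption of a rational, bounded, coercive prior in [13] must be read as including a nonvanishing denominator. The proof of Proposition 6.1 there does use this.

### 7.1. Constructing data without a solution

Call $E$ *exposed* if $E=\ker_K A$ for a polynomial matrix $A$ with $A^*A\in V$. We allow $A=0$.

**Lemma 7.2.** *Let $E$ be exposed, and let $Q$ satisfy the hypotheses of Lemma 4.3. Suppose that*
$$\inf\{y^*T_Q(\theta)y:\ \theta\in\Omega,\ y\in E(\theta),\ |y|=1\}=0 .$$
*Then for some data with carrier $E$, the infimum in (3.1) is finite and is not attained.*

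*Proof.* Take a minimizing sequence $(\theta^{(l)},y_l)$. Let $H_l$ equal a multiple of $\Pi y_ly_l^*\Pi$ on a small closed ball in Ω around $\theta^{(l)}$, and zero elsewhere. We can arrange that
$$\int\operatorname{tr}H_l\,d\mu=1,\qquad\int\operatorname{tr}(T_QH_l)\,d\mu\to0 .$$
Along a subsequence, $\Gamma H_l\to\Xi\in\overline{\mathfrak C_E}$, with $\operatorname{tr}\Xi_{\mathbf 0}=1$.

Put $\Sigma=\Gamma\Phi_Q+\Xi$. By (4.1), both Σ and $\Gamma(\Phi_Q+H_l)$ lie in $\operatorname{ri}\mathfrak C_E$. Since $\langle A^*A,\Sigma\rangle=0$, all matching densities are $E$-valued. So $E$ is the carrier.

Let $\operatorname{val}(\cdot)\ge0$ be the infimum in (3.1) as a function of the data. It is convex. It is finite at the covariances of bounded $E$-valued densities with compact support in Ω. These form a dense convex subset of $\mathfrak C_E$, which must contain $\operatorname{ri}\mathfrak C_E$ [12, Theorem 6.3]. So val is finite on $\operatorname{ri}\mathfrak C_E$, and hence continuous there [12, Theorem 10.1].

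Since $\operatorname{tr}X^{1-1/\nu}$ increases with $X$,
$$D(\Phi_Q+H_l)\le D(\Phi_Q)+\nu\int\operatorname{tr}(\Psi^{-1}H_l)\,d\mu\ \longrightarrow\ D(\Phi_Q)-\nu\langle Q,\Xi\rangle .$$
Thus $\operatorname{val}(\Sigma)\le D(\Phi_Q)-\nu\langle Q,\Xi\rangle$. A density Φ matching Σ differs from $\Phi_Q$, because $\Xi\ne0$. By Lemma 4.3,
$$D(\Phi)>D(\Phi_Q)-\nu\langle Q,\Xi\rangle\ge\operatorname{val}(\Sigma).\qquad∎$$

**Lemma 7.3.** *Let Ψ be regular, let $\Lambda\supset\{|\mathbf k|\le1\}$, and let $E$ be exposed. For a constant unit vector $y$, put $\rho=\sigma+y^*(I-\Pi)y$. Suppose that $\inf_\Omega\rho=0$ and that $\mu\{\rho\le\varepsilon\}=O(\varepsilon^{\nu'})$ for some $\nu'>\nu$. Then the conclusion of Lemma 7.2 holds.*

*Proof.* The polynomial $P=\Psi^{-1}(0)+\sum_j\sin\theta_j\,\partial_j\Psi^{-1}(0)$ satisfies $\|\Psi^{-1}-P\|\le C_0\sigma$ for some $C_0$. Put
$$G=\sigma I+I-yy^*,\qquad Q=(C_0+1)G-P .$$
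Then $Q\in V$ and $G\le T_Q\le(2C_0+1)G$.

The minimum of $x^*Gx$ over unit vectors $x\in E(\theta)$ is $\sigma+1-|\Pi y|^2=\rho$. So the infimum in Lemma 7.2 is zero, and $\lambda_Q\ge c\rho$. The volume hypothesis makes $\rho^{-\nu}$ integrable. Hence $R_Q^{-\nu}$ and $\Phi_Q$ are integrable, and Lemma 7.2 applies. ∎

### 7.2. Proof of Theorem 7.1

For an integer $N\ge1$, put
$$s_j=\sin\theta_j,\qquad\gamma=\sum_{j=1}^{d-1}(s_{j+1}-s_j^N)^2. \tag{7.1}$$
Near the origin, consider the curve $s_j=t^{N^{j-1}}$ with $t>0$. On this curve $\gamma=0$ and $s_d\ne0$, and $\theta\to0$ as $t\downarrow0$.

*(i)* Set
$$N=\Big\lfloor\frac{\kappa n}{6d+6}\Big\rfloor,\qquad h=\lfloor n/2\rfloor,\qquad b=\Big\lceil\frac\kappa{d+1}\Big\rceil .$$
The hypothesis forces $N\ge1$. Also $2N\le bh$, because $h\ge n/3$. Define $v\in K^{\kappa+1}$ by listing, in this order,

- the entry $1$;
- the entries $s_j^{ah}$, for $1\le j\le d$ and $1\le a\le b-1$;
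- the entries $\gamma s_d^{-ah}$, for $1\le a\le b$;
- zeros in any remaining positions.

There is enough room, since $d(b-1)+b=(d+1)(b-1)+1\le\kappa$.

Each entry after the first is determined from earlier entries by a linear relation whose coefficients have degree at most $h$. For the successive powers we use
$$s_j^{ah}=s_j^h\cdot s_j^{(a-1)h},\qquad s_d^h\cdot\gamma s_d^{-ah}=\gamma s_d^{-(a-1)h}.$$
When $a=1$ in the second relation, γ must be expressed through earlier entries. Each monomial of γ has the form $s_{j'}s_j^{e}$ with $e<bh$. Write $e=a'h+e'$ with $0\le e'<h$. The monomial is then the earlier entry $s_j^{a'h}$ times a polynomial of degree at most $h$.

These κ relations are triangular, so they have rank κ. Append zero columns to obtain a $\kappa\times m$ matrix $A$. Since $\deg A^*A\le2h\le n$, the subspace
$$E=\ker_KA=Kv\oplus K^{m-\kappa-1}$$
is exposed and has dimension $m-\kappa$.

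Take $y=e_1$, so that $\rho=\sigma+1-|v|^{-2}$. Along the curve, $v\to e_1$. Since ρ is continuous near each point of the curve and Ω is dense, $\inf_\Omega\rho=0$.

If $\rho\le\varepsilon\le1/2$, then $\sigma\le\varepsilon$ and $|v|^2-1\le2\varepsilon$. In particular,
$$\gamma^2\le2\varepsilon s_d^{2bh}\le2\varepsilon s_d^{4N}.$$
By Lemma A.2, Lemma 7.3 applies with $\nu'=(1+(d-1)N^d)/2>\nu$.

*(ii)* Take $N=\lfloor(g-1)/4\rfloor$ and
$$\rho=\sigma+\frac{\gamma^2}{\gamma^2+s_d^{4N}},\qquad\Psi^{-1}=(1+\rho)I .$$
This prior is bounded and coercive, and $\deg\Psi^{-1}\le4N+1\le g$. As in (i), the curve gives $\inf\rho=0$, and Lemma A.2 shows that $\rho^{-\nu}$ is integrable. Apply Lemma 7.2 with $E=K^m$ and $Q=-I$, for which $T_Q=\rho I$ and $R_Q=\rho(1+\rho)^{-1}I$.

*(iii)* Apply Lemma 7.2 with $E=K^m$ and $Q=0$. Here $R_Q=I$ and $\Phi_Q=\Psi$, and the least eigenvalue of $T_Q=\Psi^{-1}$ has infimum zero. ∎

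### 7.3. Two exact thresholds

Let $m=d\ge2$ and $\zeta=(z_1-1,\dots,z_d-1)^{\mathsf T}$. The spectral density of a discrete gradient field is $K\zeta$-valued. That of a discrete divergence-free field is $\zeta^\perp$-valued, where $\zeta^\perp=\ker_K\zeta^*$.

**Proposition 7.4.** *Let Ψ be regular and $\Lambda\supset\{|\mathbf k|\le2\}$. Problem (3.1) has a solution for all data with carrier $K\zeta$ if and only if $\nu\ge d$. For the carrier $\zeta^\perp$, the corresponding condition is $\nu\ge d/2+1$. Under these conditions the solution is unique and rational.*

*Proof.* *Sufficiency.* We follow case (b) of Theorem 6.1 and prove (6.1) from the first inequality in (6.3). Put $\alpha=(\Pi y)^*T\,\Pi y\ge0$.

If $\theta^\circ\ne0$, then α is smooth near $\theta^\circ$ and vanishes there. This gives the volume bound $c\varepsilon^{d/2}$, which suffices.

If $\theta^\circ=0$, write $\theta=t\omega$ with $-1<t<1$ and $\omega\in\mathbb S^{d-1}$. The vector $\zeta/(it)$ is smooth and nonzero in $(t,\omega)$, with value ω at $t=0$. So Π and α are smooth in $(t,\omega)$.

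The set $\mathcal Z=\{\omega:\Pi(0,\omega)y=y\}$ is nonempty, since it contains any limiting direction of the points $\theta^{(l)}$. The nonnegative function α vanishes on $\{0\}\times\mathcal Z$. Near that set,
$$\lambda\le C\big(t^2+\operatorname{dist}(\omega,\mathcal Z)^2\big).$$

For $K\zeta$, the δ-neighborhood of $\mathcal Z$ in the sphere has area at least $c\delta^{d-1}$. For $\zeta^\perp$, the set $\mathcal Z=\{\omega:\omega^{\mathsf T}y=0\}$ is a great subsphere of codimension at most two, so the area is at least $c\delta^2$. The volume element is $|t|^{d-1}dt\,d\omega$. Hence $\mu\{\lambda\le\varepsilon\}$ is at least $c\varepsilon^{d-1/2}$ and $c\varepsilon^{d/2+1}$, respectively.

*Necessity.* Both subspaces are cut out by relations of degree one, so they are exposed. We apply Lemma 7.3, using $|\zeta|^2=2\sigma$.

For $K\zeta$, take $y=e_1$. Then $\rho=\sigma+\sum_{j\ge2}|\zeta_j|^2/|\zeta|^2$, which tends to zero along the first axis. If $\rho\le\varepsilon$, then $|\theta_1|\le C\sqrt\varepsilon$ and $|\theta_j|\le C\varepsilon$ for $j\ge2$. So we can take $\nu'=d-1/2$.

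For $\zeta^\perp$, only $d\ge3$ matters, because $\nu\ge2$. Take $y=(e_1+ie_2)/\sqrt2$. Then $\rho=\sigma+|\zeta^*y|^2/|\zeta|^2$, which tends to zero along the third axis. Also
$$\sqrt2\,\zeta^*y=-i(\theta_1+i\theta_2)+O(|\theta|^2).$$
Thus $\rho\le\varepsilon$ forces $|\theta|\le C\sqrt\varepsilon$ and $|\theta_1|+|\theta_2|\le C\varepsilon$. So we can take $\nu'=d/2+1$. ∎

**Remark 7.5.** For boundary data, a measure with an atom can beat every density, however large ν is. Take $d=m=2$, $\Lambda=\{|\mathbf k|\le2\}$, $\Psi=I$, and
$$E=K\begin{pmatrix}1-\cos\theta_1\\1-\cos\theta_2\end{pmatrix},\qquad T_Q=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad x=\begin{pmatrix}1\\-1\end{pmatrix}.$$
Then $E$ is exposed and $1\le R_Q\le2$.

The covariances of $yy^{\mathsf T}\delta_0$ lie in $\overline{\mathfrak C_E}$ whenever $y$ has positive entries. By linearity, those of $xx^{\mathsf T}\delta_0$ lie in the span of $\mathfrak C_E$. For small $\varepsilon>0$, the covariances of $\Phi_Q\,d\mu+\varepsilon xx^{\mathsf T}\delta_0$ therefore have carrier $E$. Since $T_Qx=0$, Lemma 4.3 shows that this measure costs strictly less than every matching density.

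## 8. Conclusions

With a bounded rational prior and ν above an explicit bound, the τ-divergence selects a unique rational spectrum whenever the covariances admit a spectral density. For rank-deficient data and a regular prior, the required ν has worst-case order $(\kappa n)^d$ in every dimension $d\ge2$. It falls back to $\max\{2,\lceil d/2\rceil\}$ with the adapted prior $q_EI$. Our upper and lower bounds differ by a factor depending only on $d$, and we have not determined the best constant.

## Appendix A. Ancillary results

**Lemma A.1.** *Let $p,q$ be real-valued polynomials of degree at most $L$, where $L\ge1$ is an integer. If $\{p<\varepsilon q\}$ is nonempty for every $\varepsilon>0$, then for small ε,*
$$\mu\{p<\varepsilon q\}\ge c\,\varepsilon^{d(4L)^d}.$$

*Proof.* Put $f=\varepsilon q-p$ and $M(\varepsilon)=\max f>0$. The Hessian of $f$ is bounded uniformly for $0<\varepsilon\le1$. So $f>0$ on a ball of radius $c\sqrt{M(\varepsilon)}$ around a maximizer. It suffices to prove $M(\varepsilon)\ge c\varepsilon^{2(4L)^d}$.

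For $t>0$, let $f_t=f+t\sum_j\cos(2L\theta_j)$. At a critical point of $f_t$,
$$z_j^{2L}-z_j^{-2L}=\frac{i}{Lt}\,\partial_jf,\qquad j=1,\dots,d. \tag{A.1}$$
Give the monomial $\varepsilon^bz^{\mathbf a}$ the weight $bL+|\mathbf a|$. All terms of $f$ and of $\partial_jf$ have weight at most $2L$ and degree at most $L$ in $z$.

Let $\mathcal A=\{-2L+1,\dots,2L\}^d$. We reduce monomials by means of (A.1). If $a_j>2L$, substitute for a factor $z_j^{2L}$. If $a_j\le-2L$, substitute for a factor $z_j^{-2L}$.

Neither step raises the weight. Every resulting term has smaller degree in $z$, with one exception: $a_j=-2L$ can become $2L$. In that case the degree is unchanged and one more coordinate is in range. So the reduction terminates.

Applying it to $fz^{\mathbf a}$ for $\mathbf a\in\mathcal A$, we get a polynomial matrix $H^t(\varepsilon)$ such that, at every critical point of $f_t$,
$$fz^{\mathbf a}=\sum_{\mathbf a'\in\mathcal A}H^t_{\mathbf a\mathbf a'}(\varepsilon)z^{\mathbf a'},\qquad\deg_\varepsilon H^t_{\mathbf a\mathbf a'}\le2+\frac{|\mathbf a|-|\mathbf a'|}L .$$
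The value of $f$ at such a point is therefore a root of $\chi_t(\varepsilon,w)=\det(wI-H^t(\varepsilon))$.

This polynomial is monic in $w$, of degree $(4L)^d$. Its degree in ε is at most $2(4L)^d$, because the differences $|\mathbf a|-|\mathbf a'|$ sum to zero in each term of the determinant.

Scale the coefficient vector of $\chi_t$ to unit length. Along some sequence $t\downarrow0$, the scaled polynomials converge to a nonzero polynomial χ with the same degree bounds. For fixed ε, the value of $f$ at a maximizer of $f_t$ lies between $M(\varepsilon)-2dt$ and $M(\varepsilon)$. Hence $\chi(\varepsilon,M(\varepsilon))=0$ for every $\varepsilon>0$.

Write $\chi=w^k\tilde\chi$ with $\tilde\chi(\cdot,0)\not\equiv0$. Since $M(\varepsilon)>0$, also $\tilde\chi(\varepsilon,M(\varepsilon))=0$. For small ε we conclude that
$$c\,\varepsilon^{2(4L)^d}\le|\tilde\chi(\varepsilon,0)|=|\tilde\chi(\varepsilon,0)-\tilde\chi(\varepsilon,M(\varepsilon))|\le CM(\varepsilon).\qquad∎$$

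**Lemma A.2.** *For $d\ge2$, $N\ge1$, and γ as in (7.1),*
$$\mu\{\sigma\le\varepsilon,\ \gamma^2\le2\varepsilon s_d^{4N}\}=O\big(\varepsilon^{(1+(d-1)N^d)/2}\big).$$

*Proof.* Put $\eta=\sqrt{2\varepsilon}$. On the set in question, $|s_j|\le\eta$ for all $j$, and for $j<d$,
$$|s_{j+1}-s_j^N|\le\xi:=\sqrt\eta\,|s_d|^N .$$
The map $x\mapsto x^N$ is Lipschitz on $[-1,1]$, so induction gives $|s_j-s_1^{N^{j-1}}|\le C\xi$. In particular,
$$|s_d|\le\eta^{N^{d-1}}+C\sqrt\eta\,|s_d| .$$
For small η this yields $|s_d|\le2\eta^{N^{d-1}}$, and so $\xi\le2^N\eta^{N^d}$.

Thus $s_1$ lies in an interval of length $2\eta$. Given $s_j$, the next coordinate lies in an interval of length $O(\eta^{N^d})$. The set lies near $\theta=0$, where $\theta\mapsto(s_1,\dots,s_d)$ is a diffeomorphism. Its measure is therefore $O(\eta^{1+(d-1)N^d})$. ∎
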